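\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\calE}{\mathcal E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calN}{\mathcal N}
\newcommand{\gn}{\mathfrak n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title[A sharp limit for Metropolis-adjusted SGHMC]{On a Sharp Limit to the Convergence Rate of Metropolis-Adjusted SGHMC with General Auxiliary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

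\begin{document}

\begin{abstract}
We study how large the choice of the auxiliary distribution can make the spectral gap of Metropolis-adjusted stochastic gradient Hamiltonian Monte Carlo (SGHMC). Take the standard Gaussian target on $\Real^d$ and $N$ gradient calls per iteration, each with independent Gaussian noise of variance $\sigma^2$ per coordinate. Then the gap is at most $c_*(1+N/\sigma^2)/d$, where $c_*\approx0.663$. This holds in every dimension, for every step size, and for every positive $C^1$ auxiliary density, which must be symmetric unless Alternating Directions are used. For fixed $\sigma$ and $1\ll N\ll d$, Gaussian momentum tuned to the acceptance rate $0.234$ attains the bound, constant included. With Alternating Directions it attains one half of it.

For smooth strongly log-concave targets we prove the corresponding bound on the mean squared jump, averaged over a random linear tilt of the potential. It applies to any proposal built from the noisy gradients and adjusted with the noise held fixed. If the third derivative is bounded, Gaussian momentum attains it in the same regime. Finally, take a high-dimensional Gaussian location model with $n$ observations and $N\ll n$ independent mini-batches of size $\log(nd)\ll B\ll n$. There no data-independent tuning is asymptotically better than random walk Metropolis in squared jump per data evaluation.
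\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC) samples a \emph{target} density proportional to $e^{-U(q)}$ on $\Real^d$ with the help of an \emph{auxiliary} density $e^{-V(p)}$. It draws a momentum, takes $K$ leapfrog steps of size $\eta$ for the energy $U(q)+V(p)$, and submits the end point to a Metropolis--Hastings (MH) test. Ghosh, Lu and Nowicki~\cite{GLN24} study a broad version of this method. The kinetic energy $V$ is general, the gradients of $U$ come from a stochastic oracle, and the MH test uses the exact value of $U$. They estimate the spectral gap of the resulting SGHMC chain from below and call for more precise rates. We ask what the best possible rate is, and which auxiliary distribution achieves it.

\textbf{General auxiliary distributions.}
A non-Gaussian kinetic energy can change the stability and the ergodicity of HMC~\cite{LFR19}. The Alternating Directions (AD) procedure of~\cite{GLN21} admits even asymmetric ones. It is natural to hope that some $V$ in this large family, for example one with bounded velocity, makes the method less sensitive to gradient noise. A limit that holds for all $V$ and $\eta$ cannot come from a Taylor expansion of the integrator, because the trajectories need not be close to any Hamiltonian motion.

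\textbf{Stochastic implementation of gradient calculation.}
We consider two oracles. The first adds independent noise to $\nabla U$ at each call. The second sums the gradients over a random mini-batch of the data. In both cases the appeal of the method is that many cheap gradient calls prepare one long move, so that the costly exact evaluation of $U$ is seldom needed. Our results say how long that move can be.

\textbf{Convergence analysis of SGHMC.}
Let $\Phi$ be the standard normal distribution function and set
\[
c_*=\max_{z>0}z^2\,\Phi(-z/2)\approx0.663 .
\]
The maximum is attained at $z_*\approx2.38$, and $2\Phi(-z_*/2)\approx0.234$. For the standard Gaussian target and $N$ oracle calls with noise $\calN(0,\sigma^2I)$ we prove
\begin{equation}\label{eq:headline}
\sup_{V,\;\eta}\ \Gap\ \le\ \frac{c_*}{d}\Big(1+\frac N{\sigma^2}\Big).
\end{equation}
When $\sigma$ is fixed and $1\ll N\ll d$, ordinary Gaussian momentum attains the right side up to a factor $1+o(1)$.

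The proof of~\eqref{eq:headline} does not follow the trajectory. We add a random linear term $\theta\cdot q$ to the potential. The proposal learns about $\theta$ only through the $N$ oracle calls, whereas the MH test for a move from $x$ to $y$ contains $\theta\cdot(y-x)$ exactly. By reversibility, the accepted flow is at most the Bayes error of a test that tries to tell from $\theta$ whether the move started at $x$ or at $y$. A one-dimensional convexity argument shows that this error is largest in the Gaussian case.

\textbf{Literature review.}
Neal~\cite{Neal11} discusses leapfrog trajectories driven by subsets of the data and corrected by an exact test. Versions with friction appear in~\cite{ZCD20} and~\cite{GF21}. The first of these bounds the gap from below, relative to a chain with exact gradients. Betancourt~\cite{Bet15} argues that subsampling destroys the scalability of HMC.

The closest limitations known to us concern one Langevin step with Gaussian increments. Nemeth, Sherlock and Fearnhead~\cite[Theorem 3.3]{NSF16} compute the limiting acceptance rate and squared jump of such a step on product targets as $d\to\infty$. They find random walk scaling when the gradient noise does not vanish. Pozza and Zanella~\cite[Theorem 1]{PZ26} estimate the gradient from $m$ random coordinates, with $m/d$ bounded away from one. They bound the gap by $O(\log^2d/d)$, uniformly in the step size. For our oracles, we treat all kinetic energies, all numbers of steps and indeed all proposals at once. The bound holds in finite dimension, and its constant is optimal.

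Other lower bounds address different settings. Lee, Shen and Tian~\cite{LST21} treat exact gradients and Gaussian momentum. Chatterji, Bartlett and Long~\cite{CBL22} treat algorithms that see only stochastic gradients, which excludes an exact MH test; see~\cite{CCDR26} for recent work on stochastic queries. The results of~\cite{Nag17,JPS20} show, for several subsampling methods, that the order of the cost in the sample size does not improve.

The numbers $z_*$ and $0.234$ come from the theory of random walk Metropolis~\cite{RGG97,SR09}; see also~\cite{DSZ26}. Bounding an accepted flow by the minimum of the two proposal flows is standard~\cite{Tie98}. Averaging over a prior is the usual route to minimax bounds in statistics.

\textbf{Summary of our contributions.}

\textbf{A universal bound.} Theorem~\ref{thm:main} bounds the tilt-averaged squared jump of every \emph{adjusted sampler} (Definition~\ref{def:adjusted}). It assumes a smooth strongly convex potential and additive noise with a semiconvex log-density. On Gaussian targets, the algorithms of~\cite{GLN24} need no averaging, and we obtain~\eqref{eq:headline} (Corollary~\ref{cor:gauss}). It follows that the stochastic gradient estimate in~\cite{GLN24} cannot hold without a condition on the size of the noise.

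\textbf{Sharpness.} For Gaussian noise and $1\ll K\ll d$, Theorem~\ref{thm:sharp} finds the asymptotic squared jump with Gaussian momentum on every such target with bounded third derivative. No product structure is assumed. It also finds the asymptotic spectral gap on the standard Gaussian target. On that target the optimal gap is thereby determined to leading order for SGHMC, and within a factor of two for its AD version.

\textbf{Mini-batches.} Theorem~\ref{thm:batch} extends the bound to finite sums with randomly tilted summands and independent batches. Corollary~\ref{cor:location} makes the comparison with random walk Metropolis in the Gaussian location model.

\textbf{Organization of the paper.}
Sec.~\ref{sec:algorithms} describes the algorithms and the assumptions. The main bound and its sharpness are in Sec.~\ref{sec:convergence}. Sec.~\ref{sec:ramifications} gives ramifications, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

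\section{Algorithms and Assumptions}
\label{sec:algorithms}

\subsection*{Definitions, Notations and Assumptions}
The Euclidean norm is $|\cdot|$. For a positive definite matrix $M$ we write $|x|_M^2=x^TM^{-1}x$.

\begin{asm}\label{asm:convex}
$U\in C^2(\Real^d)$ and $\ell I\preceq\nabla^2U\preceq LI$, with $0<\ell\le L<\infty$.
\end{asm}

The next assumption is used only in Theorem~\ref{thm:sharp}.

\begin{asm}\label{asm:third}
$U\in C^3(\Real^d)$ and $|\nabla^3U(q)[v,v,v]|\le T_U|v|^3$ for all $q,v$.
\end{asm}

For $\theta\in\Real^d$, the \emph{tilted} potential and target are
\[
U_\theta(q)=U(q)+\theta\cdot q,\qquad \pi_\theta(q)=e^{-U_\theta(q)-\Lambda(\theta)},
\]
where $\Lambda$ normalizes. Tilting changes none of the constants $\ell,L,T_U$. Of the kinetic energy we require only that $V\in C^1(\Real^d)$ and $\int e^{-V}=1$.

\begin{defn}\label{def:spread}
A positive function $\rho$ on $\Real^d$ is \emph{$\Gamma$-spread}, for a matrix $\Gamma\succeq0$, if $\log\rho(x)+\frac12x^T\Gamma x$ is convex.
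\end{defn}

The density of $\calN(0,\Sigma)$ is $\Sigma^{-1}$-spread. So is its convolution with any probability measure, because Laplace transforms are log-convex. When spread functions are multiplied, their matrices add.

An oracle call returns a random \emph{sample potential}, whose gradient is used in place of the true one.

\begin{asm}[Additive oracle]\label{asm:noise}
On the target $\pi_\theta$, the $k$-th call returns $q\mapsto U_\theta(q)+\xi_k\cdot q$. The $\xi_k$ are i.i.d., independent of $\theta$ and of the state, with a $\Sigma^{-1}$-spread density $\chi$, where $\Sigma\succ0$.
\end{asm}

These sample potentials have the same second and third derivatives as $U$. Under Assumptions~\ref{asm:convex} and~\ref{asm:third} they therefore satisfy the oracle hypothesis of~\cite[Assumption 3]{GLN24}.

\subsection*{Dirichlet Form and Spectral Gap}
For a kernel $P$ that is reversible with respect to $\pi$, put
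\[
\calE(h,h)=\frac12\iint(h(y)-h(x))^2\pi(dx)P(x,dy),\qquad
\Gap(P)=\inf_{h}\frac{\calE(h,h)}{\Var_\pi(h)},
\]
with the infimum over nonconstant $h\in L^2(\pi)$. Summing $\calE$ over the coordinate functions gives half the mean squared jump,
\[
\calD(P)=\frac12\iint|y-x|^2\pi(dx)P(x,dy).
\]

\subsection*{Hamiltonian Monte Carlo Algorithms}

\textbf{Leapfrog with stochastic gradients.}
Given sample potentials $\omega=(U^0,\dots,U^K)$, a \emph{leg} is the map $\Psi^\eta_\omega:(q_0,p_0)\mapsto(q_K,p_K)$ defined by
\begin{equation}\label{eq:leapfrog}
\begin{gathered}
m_k=p_k-\tfrac\eta2\nabla U^k(q_k),\qquad q_{k+1}=q_k+\eta\nabla V(m_k),\\
p_{k+1}=m_k-\tfrac\eta2\nabla U^{k+1}(q_{k+1}).
\end{gathered}
\end{equation}

\textbf{SGHMC.}
This is Algorithm~1 of~\cite{GLN24}, which we allow to run with any even $V$. It draws $p_0\sim e^{-V}$ and runs one leg with fresh sample potentials. It accepts $q_K$ with probability $1\wedge e^{-W}$, where
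\[
W=U_\theta(q_K)+V(p_K)-U_\theta(q_0)-V(p_0)
\]
is the \emph{energy error} of the leg.

\textbf{AD-SGHMC.}
This is Algorithm~2 of~\cite{GLN24}, and $V$ need not be even. It runs one leg with step $\eta$. From the position reached it draws a new momentum and runs a second leg with step $-\eta$ and fresh sample potentials. It accepts the final position with probability $1\wedge e^{-W}$, where $W$ is the sum of the two energy errors.

We write $j=1$ for SGHMC and $j=2$ for AD-SGHMC. One iteration makes $N=j(K+1)$ oracle calls.

\textbf{Adjusted samplers.}
Our bound uses only the following features of the two algorithms.

\begin{defn}\label{def:adjusted}
An \emph{adjusted sampler with $N$ calls} consists of jointly measurable Markov kernels $Q_\omega$ and $P_{\theta,\omega}$ on $\Real^d$, indexed by $\theta\in\Real^d$ and by $N$-tuples $\omega$ of sample potentials, such that
\begin{enumerate}
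\item[(a)] $P_{\theta,\omega}$ is reversible with respect to $\pi_\theta$;
\item[(b)] $P_{\theta,\omega}(x,E)\le Q_\omega(x,E)$ for every Borel set $E$ and every $x\notin E$.
\end{enumerate}
Its transition kernel is $P_\theta=\ex_\omega P_{\theta,\omega}$, where $\omega$ consists of $N$ fresh oracle calls.
\end{defn}

Thus $Q_\omega$ is a proposal, and it is corrected with the noise held fixed. The proposal may be designed with full knowledge of $U$ and of the law of the noise. It may evaluate the sample potentials at any number of points. It may depend on $\theta$ only through $\omega$.

\subsection*{Preliminary Results}

\begin{lem}\label{lem:member}
Suppose the sample potentials of one iteration are i.i.d. Then SGHMC and AD-SGHMC have the transition kernels of adjusted samplers with $j(K+1)$ calls.
\end{lem}

The proof is in Appendix~\ref{app:member}.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{asm:convex}, let $P$ be reversible with respect to $\pi_\theta$, and let $C_\theta$ be the covariance matrix of $\pi_\theta$.
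\begin{enumerate}
\item[(i)] If $\nabla^2U\succeq A\succ0$, then $\nabla^2\Lambda(\theta)=C_\theta\preceq A^{-1}$. Also $\calD(P)\le2d/\ell$.
\item[(ii)] For $M\succ0$, $\ \Gap(P)\tr(M^{-1}C_\theta)\le\frac12\iint|y-x|_M^2\,\pi_\theta(dx)P(x,dy)$.
\item[(iii)] $\ex_{\pi_\theta}|\nabla U_\theta|^2\le Ld$ and $\Gap(P)\le L\,\calD(P)/d$.
\end{enumerate}
\end{lem}

\begin{proof}
The covariance bound in (i) is the Brascamp--Lieb inequality~\cite{BL76} for linear functions, and $\calD(P)\le2\tr C_\theta$. For (ii), sum $\Gap(P)\Var(h)\le\calE(h,h)$ over the coordinates $h$ of $M^{-1/2}q$. For (iii), integration by parts gives $\ex|\nabla U_\theta|^2=\ex\tr\nabla^2U\le Ld$ and $\ex[(q-\ex q)\cdot\nabla U_\theta]=d$. By Cauchy--Schwarz, $\tr C_\theta\ge d/L$. Now use (ii) with $M=I$.
\end{proof}

We also use the elementary identity
\begin{equation}\label{eq:normal}
\ex[1\wedge e^{-W}]=2\Phi(-z/2)\qquad\text{for }W\sim\calN(z^2/2,z^2),\ z>0.
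\end{equation}

\section{Limits to the Geometric Convergence of SGHMC}
\label{sec:convergence}

The key estimate concerns a proposal that does not know the tilt. It says that, on average over the tilt, a proposed jump of length $z$ in a suitable norm is accepted with probability at most $2\Phi(-z/2)$.

\begin{lem}\label{lem:key}
Let Assumption~\ref{asm:convex} hold, with $\nabla^2U\succeq A\succ0$. Let $\rho$ be a $\Gamma$-spread probability density, and put $M=A^{-1}+\Gamma$ and $\bar\pi=\int\pi_\theta\,\rho(\theta)d\theta$. Let $Q$ be a Markov kernel. Let $(P_\theta)$ be a measurable family of $\pi_\theta$-reversible kernels with $P_\theta(x,E)\le Q(x,E)$ for $x\notin E$. Then, for every symmetric measurable $s\ge0$ that vanishes on the diagonal,
\begin{multline*}
\int\rho(\theta)\iint s(x,y)\,\pi_\theta(dx)P_\theta(x,dy)\,d\theta\\
\le\iint s(x,y)\;2\Phi\Big(-\frac{|y-x|_M}2\Big)\,\bar\pi(dx)Q(x,dy).
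\end{multline*}
In particular, for $s(x,y)=|y-x|_M^2$ the left side is at most $2c_*$.
\end{lem}

Lemma~\ref{lem:key} is proved in Appendix~\ref{app:key}. Conditioning on the oracle calls turns it into our main bound.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:convex} and~\ref{asm:noise} hold, with $\nabla^2U\succeq A\succ0$. Let $\theta\sim\calN(0,R^2I)$ with $R>0$, and put $M=A^{-1}+R^{-2}I+N\Sigma^{-1}$. Every adjusted sampler with $N$ calls satisfies
\begin{equation}\label{eq:main}
\ex_\theta\iint|y-x|_M^2\,\pi_\theta(dx)P_\theta(x,dy)\le2c_*.
\end{equation}
In particular, if $\Sigma=\sigma^2I$, then
\begin{equation}\label{eq:iso}
\frac dL\,\ex_\theta\Gap(P_\theta)\ \le\ \ex_\theta\calD(P_\theta)\ \le\ c_*\Big(\frac1\ell+\frac1{R^2}+\frac N{\sigma^2}\Big).
\end{equation}
\end{thm}

\begin{proof}
The $k$-th sample potential is $U(q)+y_k\cdot q$ with $y_k=\theta+\xi_k$. Given $\omega$, the density of $\theta$ is therefore proportional to
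\[
e^{-|\theta|^2/(2R^2)}\prod_{k=1}^N\chi(y_k-\theta),
\]
which is $(R^{-2}I+N\Sigma^{-1})$-spread. Apply Lemma~\ref{lem:key} to this density and to the kernels $Q_\omega$ and $P_{\theta,\omega}$. Averaging over $\omega$ gives~\eqref{eq:main}. For~\eqref{eq:iso}, take $A=\ell I$ and use Lemma~\ref{lem:basic}(iii).
\end{proof}

For a Gaussian target the tilt can be removed. The bound then holds even if $V$ and $\eta$ are chosen for that very target.

\begin{cor}\label{cor:gauss}
Let the target be $\calN(0,A^{-1})$ and let Assumption~\ref{asm:noise} hold. Let $P$ be the kernel of SGHMC with any even $V$, or of AD-SGHMC with any $V$. For all $d$, $K$ and $\eta$,
\[
\Gap(P)\le\frac{c_*}{\tr\big[\Sigma(\Sigma+NA)^{-1}\big]},\qquad N=j(K+1).
\]
For $A=I$ and $\Sigma=\sigma^2I$ this is~\eqref{eq:headline}.
\end{cor}

\begin{proof}
With $U(q)=\frac12q^TAq$, the oracle gradient on $\pi_\theta$ is $A(q+A^{-1}\theta)+\xi_k$. So the chain for $\pi_\theta$ is the chain for $\pi_0$ translated by $-A^{-1}\theta$, and the stationary law of the jump does not depend on $\theta$. By Lemma~\ref{lem:member}, \eqref{eq:main} holds for $\theta=0$ with every $R$. Let $R\to\infty$ and apply Lemma~\ref{lem:basic}(ii) with $M=A^{-1}+N\Sigma^{-1}$. Finally, $M^{-1}A^{-1}=\Sigma(\Sigma+NA)^{-1}$.
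\end{proof}

We next show that the usual auxiliary distribution reaches these limits.

\begin{thm}\label{thm:sharp}
Fix $\ell,L,T_U,\sigma$ and $z>0$. Let $d\to\infty$ and $K\to\infty$ with $K/d\to0$. Let $P$ be the kernel of SGHMC \textup($j=1$\textup) or AD-SGHMC \textup($j=2$\textup) with additive noise $\calN(0,\sigma^2I)$, momentum $\calN(0,I)$ and step size
\[
\eta=\frac{z}{\sigma\sqrt{jKd}}.
\]
\begin{enumerate}
\item[(i)] Uniformly over all potentials satisfying Assumptions~\ref{asm:convex} and~\ref{asm:third}, the stationary acceptance rate tends to $2\Phi(-z/2)$, and
\[
\calD(P)=\big(z^2\Phi(-z/2)+o(1)\big)\frac K{\sigma^2}.
\]
\item[(ii)] For the standard Gaussian target, the spectrum of $P$ stays bounded away from $-1$ for large $d$, and
\[
\Gap(P)=\big(z^2\Phi(-z/2)+o(1)\big)\frac K{\sigma^2d}.
\]
\end{enumerate}
\end{thm}

Part (i) is proved in Appendix~\ref{app:energy}. Part (ii) needs a lower bound on the Dirichlet form of every $h\in L^2(\pi)$, including those concentrated far in the tails. It is proved in Appendix~\ref{app:gap}. Taking $z=z_*$ and using Corollary~\ref{cor:gauss} gives the optimal rate.

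\begin{cor}\label{cor:opt}
Take the standard Gaussian target and additive noise $\calN(0,\sigma^2I)$ with $\sigma$ fixed. As $K\to\infty$ and $K/d\to0$, SGHMC satisfies
\[
\sup_{V\text{ even},\ \eta}\Gap(P)=(c_*+o(1))\frac K{\sigma^2d},
\]
and AD-SGHMC satisfies
\[
(c_*+o(1))\frac K{\sigma^2d}\le\sup_{V,\ \eta}\Gap(P)\le(2c_*+o(1))\frac K{\sigma^2d}.
\]
\end{cor}

\begin{rem}
AD-SGHMC makes twice as many oracle calls as SGHMC with the same $K$. In the setting of Corollary~\ref{cor:opt}, and at an equal number of calls, no auxiliary distribution makes it asymptotically faster than SGHMC with Gaussian momentum.
\end{rem}

\begin{rem}
Theorem~\ref{thm:sharp}(i) is uniform in $\theta$. With $j=1$ and $z=z_*$, it shows that the bound on $\calD$ in~\eqref{eq:iso} is asymptotically attained around every $U$ satisfying Assumptions~\ref{asm:convex} and~\ref{asm:third}, provided $R^2K\to\infty$. The variance $R^2$ of the tilt may thus tend to zero. In this averaged sense, SGHMC with Gaussian momentum and acceptance rate $0.234$ is optimal among all adjusted samplers with $K+1$ calls.
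\end{rem}

\section{Ramifications}
\label{sec:ramifications}

We first compare the bound with the estimate in~\cite{GLN24}. We then show that it is also sharp for a fixed number of calls, and finally we treat mini-batches.

\textbf{The size of the noise must enter the rate.}
Lemma~3.3 of~\cite{GLN24} states a lower bound on the gap of the form $K\eta^2(a-a'\eta)$. Here $a>0$, and $a,a'$ depend neither on $K$ nor on the size of an additive noise. Such a bound needs a further hypothesis.

To see this, take the standard Gaussian target and momentum in a dimension $d\ge3$. Choose $\eta$ so small that $\eta^2(a-a'\eta)\in(0,\frac12)$. Then choose $K$ so that $K\eta^2(a-a'\eta)\in[\frac12,1)$. Gaussian noise with $\sigma^2=N$ meets all the hypotheses of that lemma. Yet~\eqref{eq:headline} gives $\Gap(P)\le2c_*/d<\frac12$.

More generally, let $\sigma\to\infty$ in~\eqref{eq:headline}. On this target, no lower bound that ignores the size of the noise can exceed $c_*/d$, however large $K$ is.

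\textbf{A fixed number of oracle calls.}
Theorem~\ref{thm:sharp} concerns the case where $N/\sigma^2$ dominates in~\eqref{eq:iso}. For general adjusted samplers, the whole expression $c_*(1/\ell+N/\sigma^2)$ is optimal.

\begin{pro}\label{pro:equality}
Fix $N\ge1$ and $\sigma>0$. Take $U(q)=|q|^2/2$ and additive noise $\calN(0,\sigma^2I)$. There are adjusted samplers with $N$ calls for which $\calD(P_\theta)$ does not depend on $\theta$ and tends to $c_*(1+N/\sigma^2)$ as $d\to\infty$.
\end{pro}

\begin{proof}
Put $s^2=\sigma^2/N$. The average of the $N$ sample gradients is $G(x)=x+\theta+\bar\xi$, with $\bar\xi\sim\calN(0,s^2I)$. For $r\in(0,1)$ propose $y=x+\Delta$, where
\[
\Delta=-(1-r)G(x)+\sqrt{(1-r^2)(1+s^2)}\;Z,\qquad Z\sim\calN(0,I).
\]
For fixed $\omega$, this proposal is reversible with respect to $\exp(-|G(x)|^2/(2+2s^2))$. Its MH correction for $\pi_\theta$ therefore accepts with probability $1\wedge e^{-W}$, where
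\[
W=\Delta\cdot\Big(x+\theta-\frac{G(x)}{1+s^2}\Big)+\frac{s^2|\Delta|^2}{2(1+s^2)} .
\]
In stationarity the vector in parentheses has law $\calN(0,\frac{s^2}{1+s^2}I)$ and is independent of $(G(x),Z)$. Given $\Delta$, we thus have $W\sim\calN(v/2,v)$ with $v=|\Delta|^2/(1+N/\sigma^2)$. By~\eqref{eq:normal},
\[
\calD(P_\theta)=(1+N/\sigma^2)\,\ex\big[v\,\Phi(-\sqrt v/2)\big].
\]
Moreover $\Delta\sim\calN(0,2(1-r)(1+s^2)I)$. For large $d$ we can choose $r$ so that $\ex v=z_*^2$. Then $v\to z_*^2$ in probability, and bounded convergence finishes the proof.
\end{proof}

\textbf{Mini-batch stochastic gradients.}
Let $U=\sum_{i=1}^nU_i$ with $U_i\in C^1$. We now tilt each summand, replacing $U_i(q)$ by $U_i(q)+t_i\cdot q$. The target is $\pi_\theta$ with $\theta=\sum_it_i$. The $k$-th call returns
\[
q\mapsto\frac nB\sum_{i\in I_k}\big(U_i(q)+t_i\cdot q\big),
\]
where $I_1,\dots,I_N$ are independent uniform subsets of $\{1,\dots,n\}$ of size $B<n$. The data $t=(t_1,\dots,t_n)$ stay fixed during a run, and only the batches are redrawn. Write $P_t=\ex_\omega P_{\theta,\omega}$ for the transition kernel. For fixed data the noise is discrete, so Theorem~\ref{thm:main} does not apply.

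\begin{thm}\label{thm:batch}
Let $U$ satisfy Assumption~\ref{asm:convex}. Let $t_i=\mu+e_i$, where $\mu\sim\calN(0,R^2I)$ and the $e_i$ are i.i.d., independent of $\mu$, with a $\tau^{-2}I$-spread density. Let $\varepsilon\in(0,\frac12]$ and $1\le N\le\varepsilon n/8$. Every adjusted sampler with $N$ calls satisfies
\[
\ex_t\calD(P_t)\le c_*\Big(\frac1\ell+\frac1{n^2R^2}+\frac{(1+4\varepsilon)NB}{\tau^2n(n-B)}\Big)+\frac{dn^2}\ell\,e^{-\varepsilon B(1-B/n)/16}.
\]
\end{thm}

The proof is in Appendix~\ref{app:batch}.

\begin{cor}\label{cor:location}
Let $x_1,\dots,x_n$ be i.i.d.\ $\calN(x_*,I)$, and take the potential $\frac12\sum_i|q-x_i|^2$ with the mini-batch oracle. Suppose that $n\to\infty$, $N=o(n)$, $B=o(n)$ and $B/\log(nd)\to\infty$. Let $P$ be the kernel of SGHMC or AD-SGHMC. Uniformly over all $V$ and $\eta$ that do not depend on the data,
\[
\ex\,\calD(P)\le(c_*+o(1))\frac{n+NB}{n^2},\qquad
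\ex\Gap(P)\le(c_*+o(1))\frac{n+NB}{nd}.
\]
\end{cor}

\begin{proof}
Up to additive constants, this is the case $U_i(q)=|q|^2/2$ and $t_i=-x_i$, with $\ell=L=n$ and $\tau=1$. A common translation of the data translates the chain, so $\ex\,\calD(P)$ does not depend on $x_*$. We may therefore take $x_*=-\mu$ and let $R\to\infty$ in Theorem~\ref{thm:batch}. For each fixed $\varepsilon$ the exponential term is $o(1/n)$. Letting $\varepsilon\to0$ gives the first bound, and Lemma~\ref{lem:basic}(iii) gives the second.
\end{proof}

\begin{rem}
Count one unit for each value or gradient of a summand. An iteration then costs $n+NB$, so in Corollary~\ref{cor:location} the expected $\calD$ per unit of cost is at most $(c_*+o(1))/n^2$. Random walk Metropolis with increments $\calN(0,z_*^2I/(nd))$ costs $n$. By~\eqref{eq:normal}, it has $\calD=(c_*+o(1))/n$ as $d\to\infty$. It therefore reaches the same limit without any gradient.
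\end{rem}

\section{Conclusions}
\label{sec:conclusions}

For adjusted samplers, the jumps that can be accepted are limited by what the oracle calls reveal about a linear term in the potential. With Gaussian noise of fixed variance and $1\ll K\ll d$, Gaussian momentum already reaches this limit.

The results have three restrictions. The optimal constant for AD-SGHMC is determined only within a factor of two. For non-Gaussian targets the bound is an average over tilts, and its sharpness is proved for the squared jump and not for the gap. Finally, we do not cover methods that carry momentum or gradient information from one iteration to the next, such as control variates, or methods that use exact values of the potential to build the proposal.

\appendix

\bigskip
Appendix~\ref{app:member} checks that the two algorithms are adjusted samplers, and Appendix~\ref{app:key} proves the key lemma. Appendices~\ref{app:energy} and~\ref{app:gap} prove the two parts of Theorem~\ref{thm:sharp}. Appendix~\ref{app:batch} treats mini-batches.

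\section{Reversibility of SGHMC and AD-SGHMC}
\label{app:member}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
Let $\bar\omega$ be the tuple $\omega$ in reverse order. Each step~\eqref{eq:leapfrog} is a composition of three shears, so it preserves Lebesgue measure. Undoing the shears shows that $(\Psi^\eta_\omega)^{-1}=\Psi^{-\eta}_{\bar\omega}$.

For SGHMC put $\zeta=(q,p)$ and $\Theta_\omega=\mathsf F\circ\Psi^\eta_\omega$, where $\mathsf F(q,p)=(q,-p)$. Since $V$ is even, $\Psi^{-\eta}_\omega=\mathsf F\circ\Psi^\eta_\omega\circ\mathsf F$. Hence $\Theta_\omega^{-1}=\Theta_{\bar\omega}$.

For AD-SGHMC put $\zeta=(q,p,p')$ and split $\omega=(\omega_1,\omega_2)$ into two halves. Define $\Theta_\omega(q,p,p')=(q'',\hat p',\hat p)$, where
\[
(q',\hat p)=\Psi^\eta_{\omega_1}(q,p),\qquad(q'',\hat p')=\Psi^{-\eta}_{\omega_2}(q',p').
\]
Here $\bar\omega=(\bar\omega_2,\bar\omega_1)$. We have $\Psi^\eta_{\bar\omega_2}(q'',\hat p')=(q',p')$ and $\Psi^{-\eta}_{\bar\omega_1}(q',\hat p)=(q,p)$. So again $\Theta_\omega^{-1}=\Theta_{\bar\omega}$.

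In both cases let $f_\theta(\zeta)$ be $\pi_\theta(q)$ times the auxiliary densities of the momenta. Let $\mathsf q(\zeta)$ be the position component of $\zeta$. The algorithm proposes $\mathsf q(\Theta_\omega\zeta)$ and accepts with probability $1\wedge f_\theta(\Theta_\omega\zeta)/f_\theta(\zeta)$. Its stationary accepted flow integrates a function $s\ge0$ to
\[
\int s\big(\mathsf q(\zeta),\mathsf q(\Theta_\omega\zeta)\big)\min\{f_\theta(\zeta),f_\theta(\Theta_\omega\zeta)\}\,d\zeta .
\]
The substitution $\zeta\mapsto\Theta_{\bar\omega}\zeta$ shows that this flow is the transpose of the flow for $\bar\omega$.

Let $Q_\omega$ and $P_{\theta,\omega}$ be the proposal and the transition obtained by using $\omega$ or $\bar\omega$ with probability $\frac12$ each. Their accepted flow is symmetric, which is (a) of Definition~\ref{def:adjusted}, and (b) is clear. Since $\omega$ and $\bar\omega$ have the same law, the coin does not change the averaged kernel.
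\end{proof}

\section{Upper Bounding the Acceptance Probability}
\label{app:key}

We first bound the Bayes error between two spread functions with an affine log-ratio.

\begin{lem}\label{lem:test}
Let $F_0,F_1$ be $M$-spread, with $M\succ0$. Suppose that $\log(F_0/F_1)(\theta)=c+\theta\cdot\Delta$, where $\Delta\ne0$. Then
\[
\int\min(F_0,F_1)\,d\theta\le\Phi\Big(-\frac{|\Delta|_M}2\Big)\int(F_0+F_1)\,d\theta .
\]
\end{lem}

\begin{proof}
Put $z=|\Delta|_M$ and $e=M^{-1}\Delta/z$, so that $e^TMe=1$ and $e\cdot\Delta=z$. By Tonelli's theorem it suffices to prove the inequality on each line parallel to $e$. We may assume that $F_0+F_1$ is integrable on the line.

Write the line as $\theta_0+te$, where $F_0(\theta_0)=F_1(\theta_0)$. The function $H=\sqrt{F_0F_1}$ is $M$-spread. On the line it therefore equals $\psi(t)e^{-t^2/2}$, with $\psi$ log-convex and hence convex. Moreover,
\[
\min(F_0,F_1)=He^{-z|t|/2},\qquad F_0+F_1=2H\cosh(zt/2).
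\]
We must thus show that $\int k(t)\psi(t)e^{-t^2/2}dt\le0$, where
\[
k(t)=e^{-z|t|/2}-2\Phi(-z/2)\cosh(zt/2).
\]

A standard normal variable $Z$ satisfies $\ex e^{-z|Z|/2}=2e^{z^2/8}\Phi(-z/2)$ and $\ex\cosh(zZ/2)=e^{z^2/8}$. Hence $\int k(t)e^{-t^2/2}dt=0$. The function $k$ is even and strictly decreasing in $|t|$. So there is a $t_0>0$ such that $k$ is positive for $|t|<t_0$ and negative for $|t|>t_0$.

The even part $\psi_0(t)=\frac12(\psi(t)+\psi(-t))$ is even and convex, so it is nondecreasing in $|t|$. Therefore
\[
\int k(t)\psi(t)e^{-t^2/2}dt=\int k(t)\big(\psi_0(t)-\psi_0(t_0)\big)e^{-t^2/2}dt\le0,
\]
because the last integrand is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\nu(dx,dy)=dx\,Q(x,dy)$, let $\nu^T$ be its transpose, and put $\lambda=\nu+\nu^T$. These measures are finite on compact sets. Let $r=d\nu/d\lambda\in[0,1]$, so that $d\nu^T/d\lambda=1-r$.

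Let $J_\theta$ be the restriction of $\pi_\theta(dx)P_\theta(x,dy)$ to $\{x\ne y\}$. By hypothesis $J_\theta\le\pi_\theta(x)\,\nu$. Since $J_\theta$ is symmetric, also $J_\theta\le\pi_\theta(y)\,\nu^T$. Hence
\begin{equation}\label{eq:flowmin}
J_\theta\le\min\{r\,\pi_\theta(x),\,(1-r)\,\pi_\theta(y)\}\;\lambda .
\end{equation}

Fix $x\ne y$ with $0<r(x,y)<1$, and put
\[
F_0(\theta)=r\,\rho(\theta)\pi_\theta(x),\qquad F_1(\theta)=(1-r)\,\rho(\theta)\pi_\theta(y).
\]
Each $\log F_i$ is $\log\rho-\Lambda$ plus an affine function of $\theta$. By Lemma~\ref{lem:basic}(i), both $F_i$ are $M$-spread. Their log-ratio is a constant plus $\theta\cdot(y-x)$. Lemma~\ref{lem:test} gives
\[
\int\min(F_0,F_1)\,d\theta\le\Phi\Big(-\frac{|y-x|_M}2\Big)\big(r\,\bar\pi(x)+(1-r)\,\bar\pi(y)\big).
\]
This is trivially true as well when $r\in\{0,1\}$.

Multiply by $s$, integrate against $\lambda$, and use~\eqref{eq:flowmin}. The two terms on the right contribute equally, because $s$ is symmetric. This proves the inequality. The last claim follows from $2z^2\Phi(-z/2)\le2c_*$, since $\bar\pi(dx)Q(x,dy)$ is a probability measure.
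\end{proof}

\section{Energy Error of Leapfrog with Stochastic Gradients}
\label{app:energy}

We work in the setting of Theorem~\ref{thm:sharp}, along an arbitrary sequence of admissible potentials $U$. This gives the stated uniformity. Note that
\begin{equation}\label{eq:scales}
\eta^2d=O(1/K),\qquad K\eta=O(\sqrt{K/d})\to0 .
\end{equation}
Write $\|X\|=(\ex|X|^2)^{1/2}$. Let $c_0=c_K=\frac12$ and $c_k=1$ for $0<k<K$. With Gaussian momentum, a backward leg is a forward leg with its initial and final momenta negated. We may therefore treat all legs as forward legs.

\begin{lem}\label{lem:leg}
Run one leg from a random $q_0$ with $\|\nabla U(q_0)\|=O(\sqrt d)$, independent of $p_0$ and of the noise $\xi_0,\dots,\xi_K$. Put $S=\sum_kc_k\xi_k$. Then $\|\nabla U(q_K)\|=O(\sqrt d)$,
\[
\|q_K-q_0-K\eta p_0\|=o(K\eta\sqrt d),\qquad
W=-\eta\,p_0\cdot S+\tfrac12\eta^2|S|^2+o_\pr(1).
\]
\end{lem}

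\begin{proof}
\emph{The trajectory.} Put $g_k=\nabla U(q_k)$. For $k<K$ put $G_k=\sum_{i\le k}c_ig_i$ and $S_k=\sum_{i\le k}c_i\xi_i$. Then
\[
m_k=p_0-\eta(G_k+S_k),\qquad q_{k+1}=q_k+\eta m_k .
\]
Let $m^*,g^*,S^*$ be the maxima of $|m_k|,|g_k|,|S_k|$ along the leg. We have
\[
g^*\le|g_0|+LK\eta\,m^*,\qquad m^*\le|p_0|+K\eta\,g^*+\eta S^*.
\]
Once $LK^2\eta^2\le\frac12$, these give $m^*\le2(|p_0|+K\eta|g_0|+\eta S^*)$. By Doob's inequality, $\eta\|S^*\|\le2\eta\sigma\sqrt{Kd}=O(1)$. Hence $\|m^*\|$ and $\|g^*\|$ are $O(\sqrt d)$. It follows that, uniformly in $k$,
\[
\|m_k-p_0\|\le K\eta\|g^*\|+\eta\|S^*\|=o(\sqrt d).
\]
This proves the first two claims.

\emph{The energy error.} Put $y_k=g_k+\xi_k$. Since $p_k=m_k+\frac\eta2y_k$ and $p_{k+1}=m_k-\frac\eta2y_{k+1}$, summing over the steps gives
\begin{equation}\label{eq:kinetic}
\tfrac12\big(|p_K|^2-|p_0|^2\big)=-\frac\eta2\sum_{k<K}m_k\cdot(y_k+y_{k+1})+\frac{\eta^2}8\big(|y_K|^2-|y_0|^2\big).
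\end{equation}
Thus $W=-\eta\,p_0\cdot S+W_1+W_2+W_3+W_4$, where
\begin{align*}
W_1&=\sum_{k<K}\Big[U(q_{k+1})-U(q_k)-\frac\eta2m_k\cdot(g_k+g_{k+1})\Big],\\
W_2&=\frac{\eta^2}8\big(|y_K|^2-|y_0|^2\big),\\
W_3&=\frac{\eta^2}2\sum_{k<K}G_k\cdot(\xi_k+\xi_{k+1}),\qquad
W_4=\frac{\eta^2}2\sum_{k<K}S_k\cdot(\xi_k+\xi_{k+1}).
\end{align*}

Each term of $W_1$ is the error of the trapezoid rule for the function $t\mapsto\eta m_k\cdot\nabla U(q_k+t\eta m_k)$ on $[0,1]$. By Assumption~\ref{asm:third} and~\eqref{eq:scales},
\[
|W_1|\le KT_U(\eta m^*)^3/12=O_\pr(K^{-1/2}).
\]
Next, $\ex|W_2|=O(\eta^2d)=O(1/K)$.

The vector $G_k$ is determined by $q_0,p_0,\xi_0,\dots,\xi_{k-1}$. So both $\sum_kG_k\cdot\xi_k$ and $\sum_kG_k\cdot\xi_{k+1}$ are sums of martingale differences. Therefore
\[
\|W_3\|\le\eta^2\sigma\sqrt K\,K\|g^*\|=O(\sqrt{K/d}).
\]

Finally, use the algebraic identity~\eqref{eq:kinetic} with $p_0=0$ and all $g_k=0$. It gives
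\[
W_4=\tfrac12\eta^2|S|^2-\tfrac18\eta^2\big(|\xi_K|^2-|\xi_0|^2\big)=\tfrac12\eta^2|S|^2+O_\pr(1/K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Lemma~\ref{lem:leg} applies to the first leg by Lemma~\ref{lem:basic}(iii). By its own first conclusion it then applies to the second leg, if there is one.

For each leg, $S\sim\calN(0,\sigma^2(K-\frac12)I)$, so $\eta^2|S|^2\to z^2/j$ in probability. Given $S$, the variable $\eta\,p_0\cdot S$ has law $\calN(0,\eta^2|S|^2)$. The pairs $(p_0,S)$ of different legs are independent. Hence the total energy error $W$ converges in law to $\calN(z^2/2,z^2)$. By~\eqref{eq:normal}, the acceptance rate tends to $2\Phi(-z/2)$.

The proposed displacement $\Delta$ equals $K\eta$ times the sum of $j$ independent standard Gaussian vectors, up to $o(K\eta\sqrt d)$ in $L^2$. Since $jK^2\eta^2d=z^2K/\sigma^2$, we get $\sigma^2|\Delta|^2/K\to z^2$ in $L^1$. Therefore
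\[
\frac{\sigma^2}K\,\calD(P)=\frac12\,\ex\Big[\frac{\sigma^2|\Delta|^2}K\,(1\wedge e^{-W})\Big]\to z^2\Phi(-z/2).\qedhere
\]
\end{proof}

\section{Lower Bounding the Dirichlet Form}
\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
The upper bound on the gap follows from part (i) and $\Gap(P)\le\calD(P)/d$. For the lower bound we compare the accepted flow with the law of a Gaussian autoregression. Put $\alpha=2\Phi(-z/2)$. Let $\gn$ denote the standard Gaussian density in any dimension.

\textbf{Step 1: momenta in terms of the end points.}
Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1-\eta^2/2$. Put
\[
\gamma=\frac{\sin\vartheta}\eta=\sqrt{1-\eta^2/4},\qquad T=K\vartheta,\qquad u(x,y)=\frac{y-x\cos T}{\sin T}.
\]
By~\eqref{eq:scales}, $T\sim K\eta\to0$ and $\gamma^{jd}\to1$.

Within one leg, $q_1=q_0\cos\vartheta+\eta(p_0-\frac\eta2\xi_0)$, and $q_{k+1}-2q_k\cos\vartheta+q_{k-1}=-\eta^2\xi_k$ for $0<k<K$. Solving this recursion gives
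\[
q_K=q_0\cos T+\frac1\gamma\Big(p_0\sin T-\eta\sum_kc_k\sin((K-k)\vartheta)\,\xi_k\Big).
\]
The leg with reversed noise maps $(q_K,-p_K)$ to $(q_0,-p_0)$. Hence
\[
p_0=\gamma\,u(q_0,q_K)+X,\qquad-p_K=\gamma\,u(q_K,q_0)+X',
\]
where
\[
X=\eta\sum_kc_k\frac{\sin((K-k)\vartheta)}{\sin T}\,\xi_k,\qquad
X'=\eta\sum_kc_k\frac{\sin(k\vartheta)}{\sin T}\,\xi_k .
\]
These vectors are jointly Gaussian and centered, with $\Cov(X)=\Cov(X')=aI$ and cross-covariance $a'I$. We have $\sin(k\vartheta)/\sin T=k/K+O(T^2)$ uniformly in $k$. Riemann sums for $\int_0^1t^2dt$ and $\int_0^1t(1-t)dt$ then give
\begin{equation}\label{eq:aa}
jd\,a\to z^2/3,\qquad jd\,a'\to z^2/6 .
\end{equation}

\textbf{Step 2: a pointwise bound on the accepted flow.}
Let $x_0,\dots,x_j$ be the successive end points of the legs. Form the vectors $\mathbf u=(u(x_{i-1},x_i))_{i\le j}$ and $\mathbf u'=(u(x_i,x_{i-1}))_{i\le j}$ in $\Real^{jd}$. Stack the vectors $X$ and $X'$ of the legs into $\mathbf X$ and $\mathbf X'$ in the same way.

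For fixed noise, change variables from the initial momenta to $x_1,\dots,x_j$. In stationarity, the accepted paths $(x_0,\dots,x_j)$ have the density
\[
\Big(\frac\gamma{\sin T}\Big)^{jd}\,\ex\min\big\{\gn(x_0)\,\gn(\gamma\mathbf u+\mathbf X),\ \gn(x_j)\,\gn(\gamma\mathbf u'+\mathbf X')\big\},
\]
where the expectation is over the noise only.

Let $\mathbb M$ be the law of the stationary autoregression $x_i=x_{i-1}\cos T+\zeta_i\sin T$, with $x_0$ and the $\zeta_i$ independent standard Gaussian vectors. The quantity $|x|^2+|u(x,y)|^2$ is symmetric in $x$ and $y$. So $\mathbb M$ has the density
\[
(\sin T)^{-jd}\gn(x_0)\gn(\mathbf u)=(\sin T)^{-jd}\gn(x_j)\gn(\mathbf u').
\]
Since $\gamma\le1$, we have $\gn(\gamma\mathbf u)\ge\gn(\mathbf u)$, and likewise for $\mathbf u'$. The measure of accepted paths is therefore at least $w\,\mathbb M$, where
\begin{gather*}
w(x_0,\dots,x_j)=\gamma^{jd}\,\ex\min\big\{e^{Z-|\mathbf X|^2/2},\,e^{Z'-|\mathbf X'|^2/2}\big\},\\
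Z=-\gamma\,\mathbf u\cdot\mathbf X,\qquad Z'=-\gamma\,\mathbf u'\cdot\mathbf X'.
\end{gather*}
With $Dh=h(x_j)-h(x_0)$, this gives
\begin{equation}\label{eq:compare}
\calE(h,h)\ge\frac12\int w\,(Dh)^2\,d\mathbb M .
\end{equation}

\textbf{Step 3: the weight is bounded below everywhere.}
The law of $(\mathbf X,\mathbf X')$ does not depend on the path. By~\eqref{eq:aa}, $|\mathbf X|^2$ and $|\mathbf X'|^2$ tend to $z^2/3$ in probability. For a fixed path, $(Z,Z')$ is a centered Gaussian pair with covariance matrix
\begin{equation}\label{eq:cov}
\gamma^2\begin{pmatrix}a|\mathbf u|^2&a'\,\mathbf u\cdot\mathbf u'\\a'\,\mathbf u\cdot\mathbf u'&a|\mathbf u'|^2\end{pmatrix}.
\end{equation}
Its correlation is at least $-a'/a$, which tends to $-\frac12$.

A centered Gaussian pair with correlation $r$ lies in the positive quadrant with probability $\frac14+\frac1{2\pi}\arcsin r$. Hence $\pr(Z\ge0,Z'\ge0)\ge\frac16-o(1)$, uniformly over all paths. This also holds if $\mathbf u$ or $\mathbf u'$ vanishes. Intersect this event with $\{|\mathbf X|^2\le z^2,\ |\mathbf X'|^2\le z^2\}$. For large $d$ we obtain
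\begin{equation}\label{eq:w0}
w\ge w_0:=\min\{e^{-z^2/2}/7,\ \alpha/2\}\quad\text{everywhere}.
\end{equation}

\textbf{Step 4: the weight on typical paths.}
Under $\mathbb M$, each of $\mathbf u$ and $\mathbf u'$ is standard Gaussian. Also $u(x,y)+u(y,x)=(x+y)\tan(T/2)$. Hence, in $\mathbb M$-probability,
\begin{equation}\label{eq:typical}
\frac1{jd}\big(|\mathbf u|^2,\ |\mathbf u'|^2,\ \mathbf u\cdot\mathbf u'\big)\to(1,1,-1).
\end{equation}

Take any deterministic sequence of paths that satisfies~\eqref{eq:typical}. By~\eqref{eq:aa} and~\eqref{eq:cov}, $(Z,Z')$ converges in law to a centered Gaussian pair $(Y,Y')$ with variances $z^2/3$ and covariance $-z^2/6$. Under the probability measure with weight $e^{Y-z^2/6}$, the difference $Y-Y'$ has law $\calN(z^2/2,z^2)$. By Fatou's lemma and the symmetry between $Y$ and $Y'$,
\[
\liminf w\ge e^{-z^2/6}\,\ex\min(e^Y,e^{Y'})=2\,\ex\big[e^{Y-z^2/6};\,Y<Y'\big]=\alpha .
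\]
Consequently, for each fixed $\alpha'\in(w_0,\alpha)$, the set $\mathcal B=\{w<\alpha'\}$ satisfies $\mathbb M(\mathcal B)\to0$.

\textbf{Step 5: low and high degrees.}
Let $h\in L^2(\pi)$ have mean zero and Hermite expansion $h=\sum_{i\ge1}h_i$, where $h_i$ is the component of degree $i$. Under $\mathbb M$, the points $x_0$ and $x_j$ are standard Gaussian with correlation $\varrho=\cos^jT$. By Mehler's formula, $\ex[h_i(x_j)\mid x_0]=\varrho^ih_i(x_0)$. So the $Dh_i$ are orthogonal in $L^2(\mathbb M)$, and
\[
\tfrac12\|Dh_i\|^2=(1-\varrho^i)\|h_i\|^2 .
\]

Fix an integer $m\ge1/w_0$. Put $f=\sum_{i\le m}Dh_i$ and $g=\sum_{i>m}Dh_i$. By hypercontractivity~\cite[Chapter 5]{Jan97}, a polynomial of degree at most $m$ in a Gaussian vector satisfies $\|f\|_{L^4}\le3^{m/2}\|f\|$, in any dimension. With Cauchy--Schwarz this gives $\|\one_{\mathcal B}f\|\le\delta\|f\|$, where $\delta=3^{m/2}\mathbb M(\mathcal B)^{1/4}\to0$. Once $\delta\le1$,
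\[
\|\one_{\mathcal B}(f+g)\|^2\le(\delta\|f\|+\|g\|)^2\le2\delta\|f\|^2+(1+\delta)\|g\|^2 .
\]

By~\eqref{eq:w0}, $w\ge\alpha'-(\alpha'-w_0)\one_{\mathcal B}$. Inserting this in~\eqref{eq:compare}, we get for large $d$
\begin{align*}
\calE(h,h)&\ge\tfrac12(\alpha'-2\delta)\|f\|^2+\tfrac12(w_0-\delta)\|g\|^2\\
&\ge(\alpha'-2\delta)(1-\varrho)\sum_{i\le m}\|h_i\|^2+(w_0-\delta)(1-\varrho^{m+1})\sum_{i>m}\|h_i\|^2 .
\end{align*}
Since $\varrho\to1$, we have $1-\varrho^{m+1}\sim(m+1)(1-\varrho)$. As $w_0(m+1)>1$, the second coefficient eventually exceeds the first. Thus $\Gap(P)\ge(\alpha'-2\delta)(1-\varrho)$. Finally,
\[
1-\varrho\sim\frac{jT^2}2\sim\frac{z^2K}{2\sigma^2d}.
\]
Letting $\alpha'\uparrow\alpha$ proves the formula for the gap.

For the bottom of the spectrum, \eqref{eq:w0} and $\varrho>0$ give, for every $h\in L^2(\pi)$,
\begin{align*}
\langle h,(I+P)h\rangle&=\frac12\iint(h(x)+h(y))^2\pi(dx)P(x,dy)\\
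&\ge\frac{w_0}2\int(h(x_0)+h(x_j))^2d\mathbb M\ \ge\ w_0\|h\|^2 .\qedhere
\end{align*}
\end{proof}

\section{Mini-batch Gradients}
\label{app:batch}

To apply Lemma~\ref{lem:key}, we look for a small change of the data that moves $\theta$ and leaves every batch sum unchanged. Put $\beta=B/n$ and $b=B(1-\beta)$.

\begin{lem}\label{lem:direction}
Let $\varepsilon\in(0,\frac12]$ and $1\le N\le\varepsilon n/8$. There are an event $\mathcal G$ and a vector $v\in\Real^n$, both determined by the batches, with the following properties. On $\mathcal G$, we have $\sum_iv_i=0$ and $\sum_{i\in I_k}v_i=-\beta$ for every $k\le N$. Moreover,
\[
\ex\big[|v|^2;\mathcal G\big]\le\frac{(1+4\varepsilon)NB}{n(n-B)},\qquad
\pr(\mathcal G^c)\le\frac{n^2}2\,e^{-\varepsilon b/16}.
\]
\end{lem}

\begin{proof}
Put $a_k=\one_{I_k}-\beta\one\in\Real^n$. Then $a_k\perp\one$, $|a_k|^2=b$ and $\ex a_k=0$. By permutation symmetry, $\ex(x\cdot a_k)^2=b|x|^2/(n-1)$ for every $x\perp\one$.

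Let $\Pi_k$ be the orthogonal projection onto the span of $a_1,\dots,a_k$, with $\Pi_0=0$. Put $r_k=a_k-\Pi_{k-1}a_k$. Let $\mathcal G_k$ be the event that $|r_i|^2\ge(1-\varepsilon)b$ for all $i\le k$. Put $v^{(0)}=0$ and, on $\mathcal G_k$,
\[
v^{(k)}=v^{(k-1)}-\big(\beta+v^{(k-1)}\cdot a_k\big)\frac{r_k}{|r_k|^2}.
\]
By induction, $v^{(k)}$ lies in the span of $a_1,\dots,a_k$ and satisfies $v^{(k)}\cdot a_i=-\beta$ for $i\le k$. So $v=v^{(N)}$ has the required sums on $\mathcal G=\mathcal G_N$.

\emph{The norm of $v$.} Put $s_k=\ex[|v^{(k)}|^2;\mathcal G_k]$. We have $r_k\perp v^{(k-1)}$, and $a_k$ is independent of the earlier batches. Hence
\[
s_k\le s_{k-1}+\frac{\ex[(\beta+v^{(k-1)}\cdot a_k)^2;\mathcal G_{k-1}]}{(1-\varepsilon)b}
\le\Big(1+\frac1{(1-\varepsilon)(n-1)}\Big)s_{k-1}+\frac{\beta^2}{(1-\varepsilon)b}.
\]
The hypotheses give $N/((1-\varepsilon)(n-1))\le\varepsilon/2$. Therefore
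\[
s_N\le\frac{e^{\varepsilon/2}}{1-\varepsilon}\,\frac{N\beta^2}b\le\frac{(1+4\varepsilon)NB}{n(n-B)}.
\]

\emph{The probability of $\mathcal G^c$.} We use Talagrand's inequality~\cite{Tal95} in the following form. For a product measure on $\{0,1\}^n$, a convex $1$-Lipschitz function $F$ on $\Real^n$, and $t>0$,
\[
\pr(F\le s)\,\pr(F\ge s+t)\le e^{-t^2/4}.
\]
Fix the first $k-1$ batches and take $F(x)=|\Pi_{k-1}(x-\beta\one)|$. If $x$ has i.i.d.\ Bernoulli$(\beta)$ entries, then $\ex F^2\le N\beta(1-\beta)\le\varepsilon b/8$. By Markov's inequality, $\pr(F\le\frac12\sqrt{\varepsilon b})\ge\frac12$. Taking $s=t=\frac12\sqrt{\varepsilon b}$ gives $\pr(F^2\ge\varepsilon b)\le2e^{-\varepsilon b/16}$.

The law of $\one_{I_k}$ is that of $x$ conditioned on $\sum_ix_i=B$. This event has probability at least $1/(n+1)$, because $B$ is the mode of the binomial law. Since $|r_k|^2=b-F(\one_{I_k})^2$, a union bound gives
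\[
\pr(\mathcal G^c)\le2N(n+1)e^{-\varepsilon b/16}\le\frac{n^2}2\,e^{-\varepsilon b/16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
The quantity $\calD$ is linear in the kernel. So $\ex_t\calD(P_t)=\ex\,\calD(P_{\theta,\omega})$, where the last expectation is over the data and the batches, which are independent.

Fix batches in $\mathcal G$, and put
\[
\mu^\circ=\mu-\theta/n,\qquad e_i^\circ=e_i-v_i\theta .
\]
Recall that $\theta=n\mu+\sum_ie_i$ and $\sum_iv_i=0$. Thus $(\mu,e)\mapsto(\theta,(\mu^\circ,e^\circ))$ is a linear bijection onto the product of $\Real^d$ and the subspace $\{n\mu^\circ+\sum_ie_i^\circ=0\}$. Because $\sum_{i\in I_k}v_i=-B/n$,
\[
\sum_{i\in I_k}t_i=B\mu^\circ+\sum_{i\in I_k}e_i^\circ .
\]
So $\omega$ is determined by the batches and $(\mu^\circ,e^\circ)$.

Let $\chi$ be the density of $e_i$. Given $(\mu^\circ,e^\circ)$, the density of $\theta$ is proportional to
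\[
\exp\Big(-\frac{|\mu^\circ+\theta/n|^2}{2R^2}\Big)\prod_{i=1}^n\chi(e_i^\circ+v_i\theta).
\]
This function is $\big((nR)^{-2}+|v|^2/\tau^2\big)I$-spread. Apply Lemma~\ref{lem:key} with $A=\ell I$ and average over $(\mu^\circ,e^\circ)$. On $\mathcal G$ this gives
\[
\ex\big[\calD(P_{\theta,\omega})\mid I_1,\dots,I_N\big]\le c_*\Big(\frac1\ell+\frac1{n^2R^2}+\frac{|v|^2}{\tau^2}\Big).
\]
On $\mathcal G^c$ we use $\calD(P_{\theta,\omega})\le2d/\ell$ from Lemma~\ref{lem:basic}(i). Averaging over the batches and applying Lemma~\ref{lem:direction} completes the proof.
\end{proof}

\end{document}
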